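# The efficiency of finite-state allocation rules for the multiarmed bandit problem with multiple plays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

At every stage a player samples $m$ out of $N$ i.i.d. reward processes from a one-parameter exponential family. The player knows the time, but must compress all past observations into one of $S$ states. We determine how closely such a player can approach the logarithmic regret bound of Lai and Robbins and of Anantharam, Varaiya and Walrand. For an arm whose parameter lies $\Delta$ below the $m$-th largest, the best efficiency relative to that bound is
$$P\{B_1B_2\cdots B_S\le\Delta\}+o(1)$$
as $S\to\infty$, uniformly over configurations. Here the $B_i$ are independent copies of $\min(U,1/2)$, with $U$ uniform on $(0,1)$. No uniformly good rule does better, and we construct one rule that attains this value at all configurations at once. Efficiency therefore passes from 0 to 1 at $S=\log(1/\Delta)/\log(2\sqrt e)$, across a Gaussian window. Below the threshold it is a power of $\Delta$, and we find the exponent. The main tool is a variation inequality for processes that take at most $S$ values at each time.

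## 1. Introduction

There are $N$ arms with unknown parameters $\theta_1,\dots,\theta_N$, and $m<N$ of them are played at each stage. Let $\theta_*$ be the $m$-th largest parameter. Anantharam, Varaiya and Walrand [1], extending Lai and Robbins [13], showed that a uniformly good rule must play an arm with $\theta_j<\theta_*$ about $\log t/I(\theta_j,\theta_*)$ times by stage $t$. They also showed that this many plays suffice. In a remark closing §5 of their Part I, they leave open whether their statistics can be computed recursively. That remark points to a basic question: how much must an efficient rule remember?

We answer it for rules that have a clock and $S$ states of memory. Call the ratio of $\log t/I(\theta_j,\theta_*)$ to the expected number of plays of arm $j$ the *efficiency* of the rule at that arm, and put $\Delta=\theta_*-\theta_j$. Theorems 4.1 and 6.1 show that the best limiting efficiency is given by the formula in the abstract. In particular, the number of states needed for efficiency $\eta\in(0,1)$ is
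$$\frac{\log(1/\Delta)}{\gamma}+\bigl(\mathcal N^{-1}(\eta)+o(1)\bigr)\sqrt{\frac{3\log(1/\Delta)}{4\gamma^3}},\qquad \gamma=\log(2\sqrt e), \tag{1.1}$$
as $\Delta\to0$, where $\mathcal N$ is the standard normal distribution function. Neither term depends on the reward family, on $N$ or on $m$. With a fixed fraction fewer states, the regret from the arm is multiplied by a power of $1/\Delta$, which we determine exactly.

Bandits with finite memory were introduced by Robbins [15]. Cover [9] showed that with a clock the optimal average reward can be reached, and Cover and Hellman [11] found the best average reward without one. These results do not concern the growth of the regret. Liau, Price, Song and Yang [14] use a bounded number of words, each of length logarithmic in the horizon, and come within a factor $O(\log(1/\Delta))$ of the optimal regret. See [3] for a survey of inference with limited memory.

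The closest technical work is on the coin problem, in which a machine with a clock must detect a small bias from a fixed number $n$ of tosses. Brody and Verbin [6] and Steinberger [16] showed that a fixed number of states can detect only biases that are inverse polylogarithmic in $n$. Braverman, Garg and Zamir [5], following [4], showed that for bias $n^{-c}$ logarithmically many states suffice if $c<1/3$, while polynomially many are needed if $c>1/3$. Efficient use of a fixed sample thus takes a power of $1/\Delta$ states. An allocation rule needs exponentially fewer, because it can wait between observations at no cost by playing the best arms.

The model is described in §2. The inequality behind the lower bound is proved in §3 and applied in §4. In §5 we construct sequential tests, and in §6 we assemble them into a rule.

## 2. Setup

An arm with parameter $\theta$ gives i.i.d. rewards with density $e^{\theta x-\Gamma(\theta)}$ relative to a measure on $\mathbb R$ that is not concentrated at one point. Different arms are independent. The parameters lie in a bounded open interval $\Theta$, whose closure $\bar\Theta$ is interior to the natural parameter set. Bernoulli rewards, Poisson rewards and normal rewards of known variance are examples.

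The mean $\mu(\theta)=\Gamma'(\theta)$ is strictly increasing. With $\Delta=\lambda-\theta$, the Kullback–Leibler number satisfies
$$I(\theta,\lambda)=\Gamma(\lambda)-\Gamma(\theta)-\Delta\mu(\theta)=\bigl(\tfrac12\Gamma''(\theta)+O(\Delta)\bigr)\Delta^2 \tag{2.1}$$
uniformly on $\bar\Theta$.

A *rule with $S$ states* has a memory $Z_t\in\{1,\dots,S\}$, with $Z_0$ fixed. The $m$ arms played at stage $t$ are a function of $t$ and $Z_{t-1}$. The new state $Z_t$ is a function of $t$, $Z_{t-1}$, the arms played and their rewards. Both functions may use fresh independent randomness.

For a configuration $C=(\theta_1,\dots,\theta_N)$, a set of $m$ arms is *optimal* if the sum of its means is maximal. Arm $j$ is *$m$-worst* if $\Delta_j=\theta_*-\theta_j>0$. The regret $R_t(C)$ is the expected amount by which the reward up to stage $t$ falls short of that of an optimal set. As in [1], a rule is *uniformly good* if $R_t(C)=o(t^a)$ for all $C\in\Theta^N$ and $a>0$. If $T_t(j)$ counts the plays of an $m$-worst arm $j$ up to stage $t$, the efficiency at that arm is
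$$e_t(C,j)=\frac{\log t}{I(\theta_j,\theta_*)\,\mathbf E_CT_t(j)} .$$
The limit $t\to\infty$ is always taken first, with the rule and the configuration fixed.

Let $B_1,B_2,\dots$ be independent copies of $\min(U,1/2)$, with $U$ uniform on $(0,1)$. Put
$$\Pi_k=B_1\cdots B_k,\qquad \pi(k,x)=P\{\Pi_k\le x\}.$$
The variable $\log(1/B_1)$ has mean $\gamma=\log2+\frac12$ and variance $\frac34$. By the central limit theorem, as $k\to\infty$,
$$\sup_{x>0}\Bigl|\pi(k,x)-\mathcal N\Bigl(\frac{\gamma k-\log(1/x)}{\sqrt{3k/4}}\Bigr)\Bigr|\to0. \tag{2.2}$$
Hence, for any fixed integer $i$ and any fixed $c>0$,
$$\sup_{x>0}|\pi(k+i,cx)-\pi(k,x)|\to0. \tag{2.3}$$

The letters $p\in(1,2]$ and $q\ge2$ denote conjugate exponents. We write
$$\Lambda=\mathbf EB_1^{p-2}=2^{1-p}q\ge1,\qquad\text{so that}\qquad\Lambda^{q-1}=q^{q-1}/2 .$$
Finally, for $s>0$ let
$$\chi(s)=\max_{q\ge2}\Bigl\{q-2-s\log\bigl(q^{q-1}/2\bigr)\Bigr\}. \tag{2.4}$$
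The function $\chi$ is continuous, and is positive exactly when $s<1/\gamma$. In that case the maximum is attained where $1/s=\log q+1/p$.

## 3. An inequality for processes with few values

Let $g\ge0$ be a nonincreasing function on $(0,\infty)$. Define
$$f(x)=\int_0^1u\,g(xu)\,du,\qquad F(v)=v^2f(|v|)=\int_0^{|v|}x\,g(x)\,dx,$$
and put $f_k(x)=\mathbf Ef(x\Pi_k)$ and $g_k(x)=\mathbf Eg(x\Pi_k)$, with $\Pi_0=1$. Until Theorem 3.1 we assume that $g$ is bounded and continuous.

The functions $f_k$ and $g_k$ are nonincreasing, $f_{k-1}\le f_k$, and $(x^2f_k)'=xg_k$. Conditioning on $B_1$ gives
$$2xf_k(2x)=\int_0^xf_{k-1}(y)\,dy+xf_{k-1}(x). \tag{3.1}$$

We follow Burkholder's method [7] of proving a martingale inequality by exhibiting suitable concave functions. For $k\ge1$, let $U_k(\cdot,L)$ be the function on $[0,L]$ that is symmetric about $L/2$ and satisfies
$$U_k(x,L)=xLf_k(L)-x\int_0^xf_{k-1}(y)\,dy,\qquad 0\le x\le L/2 .$$
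Primes on $U_k$ denote derivatives in $x$. By (3.1), $U_k'=Lf_k(L)-2xf_k(2x)$ for $x\le L/2$, and this vanishes at $L/2$. Moreover $U_k''=-g_{k-1}(\min(x,L-x))$.

**Lemma 3.1:** For $0<x<L$,

(a) $U_k(x,L)-xU_k'(x,L)\ge x^2f_{k-1}(x)$, that is, $(U_k/x)'\le-f_{k-1}(x)$;

(b) $U_k(x,L)/x+xf_{k-1}(x)\le Lf_k(L)$;

(c) $\partial U_k(x,L)/\partial L\le xf_k(L)$.

**Proof:** The left side of (a) equals $-\int_0^xyU_k''(y,L)\,dy$, which is at least $\int_0^xyg_{k-1}(y)\,dy$. For (b), integrate (a) from $0$, where $U_k/x$ tends to $Lf_k(L)$, and use the monotonicity of $f_{k-1}$.

Since $(Lf_k(L))'\le f_k(L)$, (c) is immediate for $x\le L/2$. For $x>L/2$ put $w=L-x$. Then $U_k(x,L)=U_k(w,L)$, and the derivative in (c) is at most
$$Lf_k(L)-2wf_k(2w)+wf_k(L)\le(L-w)f_k(L).\qquad∎$$

We now define classes $\mathcal G_k[a,b]$ of functions on $[a,b]$. Each member comes with its construction and with a finite set of *knots*.

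The only member of $\mathcal G_1[a,b]$ is $U_1(x-a,b-a)$, with knots $a$ and $b$. For $k\ge2$, choose a *root* $y\in[a,b]$, a left part $\varphi_1\in\mathcal G_{k-1}[a,y]$ and a right part $\varphi_2\in\mathcal G_{k-1}[y,b]$. Place the two parts side by side. Then add the tent function that vanishes at $a$ and $b$ and has its peak, of height $U_k(y-a,b-a)$, at $y$. The knots are those of the two parts. A degenerate interval carries the zero function, and the tent is zero if $y$ is an endpoint.

**Heuristics:** A martingale can leave an interval through a succession of exits from shorter intervals, at the price of storing one interior point. One way is to push that point to the middle and then rock it back and forth. Weighted by variance, the shorter intervals are then $B_1$ times as long as the original one. Each further stored point buys another such factor. The functions in $\mathcal G_k$ describe the payoffs of nested strategies of this kind, and Lemma 3.3 lets us compare them with arbitrary processes.

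**Lemma 3.2:** Let $\varphi\in\mathcal G_k[a,b]$ and $L=b-a$. Then $\varphi$ is concave, vanishes at $a$ and $b$, and has slopes of absolute value at most $Lf_k(L)$. If $x$ is not a knot and its distance to the nearest knot is $d$, then $\varphi''(x)=-g(d)$.

**Proof:** The last statement holds because the tents are linear between knots. For the rest we use induction on $k$. The case $k=1$ is clear, and so is the case of a root at an endpoint.

Otherwise put $w=y-a$. The slope at $a$ is at most $wf_{k-1}(w)+U_k(w,L)/w$, which is at most $Lf_k(L)$ by Lemma 3.1(b). The slope at $b$ is treated in the same way.

At the root, the two parts raise the slope by at most $wf_{k-1}(w)+(L-w)f_{k-1}(L-w)$. The tent lowers it by $U_k(w,L)/w+U_k(L-w,L)/(L-w)$. The second quantity is at least the first, by Lemma 3.1(a) at $w$ and at $L-w$, since $U_k'(w,L)+U_k'(L-w,L)=0$. So $\varphi$ is concave, and its slopes are bounded by those at the ends. ∎

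**Lemma 3.3:** Let $\varphi\in\mathcal G_k[a,b]$, and let $A\subset(a,b)$ have at most $k-1$ points. There is $\varphi^*\in\mathcal G_k[a,b]$ such that $\varphi^*\ge\varphi$ on $A$ and every point of $A$ is a knot of $\varphi^*$.

**Proof:** Take $a=0$. For $0<s\le b$, let $\varphi^s\in\mathcal G_k[0,s]$ be obtained by replacing each knot $z$ in the construction of $\varphi$ by $\min(z,s)$. For fixed $x>0$, the value $\varphi^s(x)$ is continuous and piecewise continuously differentiable in $s\in[x,b]$. We claim that
$$\frac{\partial}{\partial s}\varphi^s(x)\le xf_k(s). \tag{3.2}$$

For $k=1$ this is Lemma 3.1(c). Let $k\ge2$ and let $y$ be the root. If $s<y$ or $y=0$, then $\varphi^s$ is the truncation of one of the parts, and (3.2) follows by induction because $f_{k-1}\le f_k$. If $x\le y<s$, then $\varphi^s(x)=\varphi_1(x)+(x/y)U_k(y,s)$, and Lemma 3.1(c) applies.

There remains the case $0<y<x<s$. Put $w=s-y$ and $\beta=(x-y)/w$, so that
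$$\varphi^s(x)=\varphi_2^s(x)+(1-\beta)U_k(y,s).$$
Note that $U_k(y,s)=U_k(w,s)$. By induction and parts (c) and (b) of Lemma 3.1, the derivative in $s$ is at most
$$\beta\Bigl[wf_{k-1}(w)+\frac{U_k(w,s)}{w}\Bigr]+(1-\beta)yf_k(s)\le[\beta s+(1-\beta)y]f_k(s)=xf_k(s).$$
This proves (3.2).

We prove the lemma by another induction on $k$. We may assume that $A$ is nonempty, so $k\ge2$. Suppose that the root $y$ exceeds $\max A$. For $\max A\le s\le y$, consider a member of $\mathcal G_k[0,b]$ with root $s$, left part $\varphi_1^s$ and any right part. Its value at $x\in A$ is
$$\varphi_1^s(x)+xU_k(s,b)/s .$$
By (3.2) and Lemma 3.1(a), this is nonincreasing in $s$. So the root can be moved to $\max A$ without lowering any value on $A$. A root below $\min A$ is handled by reflection.

We may therefore assume $\min A\le y\le\max A$. Each of $(0,y)$ and $(y,b)$ then contains at most $k-2$ points of $A$. Apply the induction hypothesis to the two parts. ∎

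**Theorem 3.1:** Let $V_0,\dots,V_n$ be real random variables adapted to $\{\mathcal F_t\}$, each of which takes at most $S$ values. Put $v_t=V_t-V_{t-1}$. For every nonincreasing $g\ge0$ and every $r>0$,
$$\sum_t\mathbf E\bigl[F(v_t);|v_t|\le2r\bigr]\le f_{S+1}(r)\Bigl\{\sum_t\mathbf E\min(v_t^2,2r|v_t|)+r\sum_t\mathbf E\bigl|\mathbf E(v_t\mid\mathcal F_{t-1})\bigr|+r^2\Bigr\}.$$

**Proof:** By monotone convergence we may take $g$ bounded and continuous. Put $\kappa=f_{S+1}(r)$. Fix $u\in[0,r)$ and cut the line into cells at the points of $u+r\mathbb Z$.

Working backwards in time, use Lemma 3.3 in each cell to choose functions $\varphi_n,\dots,\varphi_0$ on $\mathbb R$ such that:

- on each cell, $\varphi_t$ belongs to $\mathcal G_{S+1}$;
- every value of $V_t$ is a knot of $\varphi_t$;
- $\varphi_{t-1}(V_{t-1})\ge\varphi_t(V_{t-1})$.

By Lemma 3.2, $0\le\varphi_t\le\kappa r^2$ and $|\varphi_t'|\le\kappa r$, where $\varphi_t'$ is the right derivative. Let
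$$X_t=\varphi_t(V_{t-1})+\varphi_t'(V_{t-1})v_t-\varphi_t(V_t).$$
Telescoping gives
$$\sum_t\mathbf EX_t\le\kappa r^2+\kappa r\sum_t\mathbf E\bigl|\mathbf E(v_t\mid\mathcal F_{t-1})\bigr|. \tag{3.3}$$

When $|v_t|>2r$ we use the bound $X_t\ge-2\kappa r|v_t|$. Otherwise we write $X_t$ as the integral of $|V_t-x|$ against the measure $-d\varphi_t'(x)$, between $V_{t-1}$ and $V_t$. Since $V_t$ is a knot, this measure has density at least $g(|V_t-x|)$. Its only negative atoms are at the cut points, and each is at least $-2\kappa r$. Hence
$$X_t\ge F(v_t)-2\kappa r\sum_z|V_t-z|,$$
where $z$ runs over the cut points in the closed interval between $V_{t-1}$ and $V_t$.

Insert these bounds in (3.3) and average over $u$. The average of $2r\sum_z|V_t-z|$ is $v_t^2$, which gives the theorem. ∎

We shall use two choices of $g$:
$$g(x)=px^{p-2}:\qquad F(v)=|v|^p,\qquad f_k(r)=\Lambda^kr^{p-2}; \tag{3.4}$$
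$$g(x)=2\cdot1(x<\delta):\qquad F(v)=\min(v^2,\delta^2),\qquad f_k(r)=\mathbf E\min\Bigl(1,\frac{\delta^2}{r^2\Pi_k^2}\Bigr). \tag{3.5}$$

**Remark:** For a martingale in $[0,1]$ one cell suffices, and the proof gives $\mathbf E\sum_t|v_t|^p\le\Lambda^{S+1}$, whatever the number of steps.

## 4. A lower bound for the regret of a rule with $S$ states

Fix a rule with $S$ states and a stage $n$. Let $C$ and $C^*$ differ only in arm $j$, which has parameter $\theta$ in $C$ and $\lambda=\theta+\Delta>\theta$ in $C^*$. Write $P$ and $P^*$ for the two laws.

The Kullback–Leibler number of $P$ relative to $P^*$ on the whole history up to stage $n$ is $D=I(\theta,\lambda)\mathbf ET_n(j)$. Let $G$ be the same number for $Z_n$ alone. Then $0\le G\le D$. The next lemma bounds the share of the information that the memory can retain.

**Lemma 4.1:** The following hold with constants that do not depend on the rule, on $S$, on $n$ or on $C$.

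(1) There is a constant $c$, and for each $r\in(0,1/12]$ a number $\Delta(r)>0$, such that for $\Delta<\Delta(r)$,
$$G\le\bigl[\pi(S+1,\Delta/r^4)+cr\bigr]D+1 .$$

(2) For each $q>2$ there is $c_q$ such that $G\le c_q\Delta^{q-2}\Lambda^{(q-1)S}D+1$.

**Proof:** Let $\mathcal F_t$ be generated by the history up to stage $t$. Put $L_t=\exp\{\Delta Y-\Gamma(\lambda)+\Gamma(\theta)\}$ if arm $j$ is played at stage $t$ and gives reward $Y$, and $L_t=1$ otherwise. Let $\xi_t=1-L_t$. For states of positive probability let $h(z)=P\{Z_n=z\}/P^*\{Z_n=z\}$, and define
$$V_t=\log\mathbf E^*[h(Z_n)\mid\mathcal F_t].$$
By the Markov property $V_t$ is a function of $Z_t$, so it takes at most $S$ values. Also $V_0=0$ and $\mathbf EV_n=G$.

Under $P$, both $L_t$ and $L_te^{v_t}$ have conditional mean 1 given $\mathcal F_{t-1}$. Therefore
$$\mathbf E(v_t\mid\mathcal F_{t-1})=\mathbf E\bigl(v_t-L_t(e^{v_t}-1)\mid\mathcal F_{t-1}\bigr). \tag{4.1}$$

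Let $0<r\le1/4$ and $H(v)=\min(v^2,2r|v|)$. For $L>0$ put $\xi=1-L$ and $\zeta=(L+2|\log L|)\,1(|\xi|>r^2)$. We claim that for all real $v$,
$$v-L(e^v-1)\le|\xi v|\,1(|v|\le2r)+\zeta-(\tfrac12-r)H(v). \tag{4.2}$$

Suppose first that $|\xi|\le r^2$. The left side is $\xi v-L(e^v-1-v)$. We have $e^v-1-v\ge(\frac12-\frac r3)H(v)$, by Taylor's formula for $|v|\le2r$ and by convexity beyond. Also $L\ge1-r^2$, and $|\xi v|\le\frac r2H(v)$ when $|v|>2r$. These three bounds give (4.2).

Suppose next that $|\xi|>r^2$. The left side is at most $-|v|+L+2|\log L|$. This is clear for $v\le0$, and for $v>0$ it follows from $2v-Le^v\le2\log(2/L)-2$. Since $H(v)\le|v|$, (4.2) holds again.

Define
$$A=\sum_t\mathbf E\bigl[|\xi_tv_t|\,1(|v_t|\le2r)+\zeta_t\bigr],\qquad W=\sum_t\mathbf EH(v_t).$$
From (4.1) and (4.2),
$$0\le G\le A-(\tfrac12-r)W. \tag{4.3}$$
They also show that the positive parts of the conditional means (4.1) have total expectation at most $A$. Since $G\ge0$, so do the negative parts. Theorem 3.1 now gives
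$$\sum_t\mathbf E\bigl[F(v_t);|v_t|\le2r\bigr]\le f_{S+1}(r)\,(W+2rA+r^2). \tag{4.4}$$

For one play of arm $j$ we have $|\xi|=O\bigl(\Delta(1+|Y|)e^{\Delta|Y|}\bigr)$. Hence, as $\Delta\to0$ with $q$ and $r$ fixed, uniformly in $\theta$,
$$\mathbf E|\xi|^q=O(\Delta^q),\qquad \mathbf E\zeta=O(\Delta^q),\qquad\mathbf E\xi^2=(2+O(\Delta))I(\theta,\lambda). \tag{4.5}$$
The second estimate follows from the first, with exponent $2q$, by the Cauchy–Schwarz and Markov inequalities. The third follows from (2.1) and $\mathbf EL^2=\exp\{\Gamma(\theta+2\Delta)-2\Gamma(\lambda)+\Gamma(\theta)\}$. Summing any of these expectations over the stages multiplies it by $\mathbf ET_n(j)$.

*Proof of (1).* Use (3.5) with $\delta=\Delta/r^2$. Then
$$\kappa:=f_{S+1}(r)\le\min\bigl(1,\ \pi(S+1,\Delta/r^4)+r^2\bigr).$$
We bound the terms of $A$ with $|v_t|\le\delta$ by the Cauchy–Schwarz inequality and (4.4). For $|v|>\delta$ we use
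$$|\xi v|\le rv^2+r^{-1}\xi^2\,1(|\xi|>r\delta)\le rv^2+r\xi^4/\Delta^2 .$$
By (4.5), if $\Delta$ is small enough in terms of $r$,
$$A\le\sqrt{(2+r)\kappa D\,(W+2rA+r^2)}+rW+c_1rD,$$
where $c_1$ does not depend on $r$. The square root is at most
$$(\tfrac12-3r)(W+2rA+r^2)+\frac{2+r}{2-12r}\,\kappa D .$$
Hence $(1-r)A\le(\frac12-2r)W+(\kappa+c_2r)D+r^2$. Since $\frac12-2r\le(1-r)(\frac12-r)$, (4.3) gives $(1-r)G\le(\kappa+c_2r)D+r^2$. This proves (1).

*Proof of (2).* Since $G\le D$, we may assume that $\Delta$ is small. Take $r=1/4$, so that $G\le A$ and $W\le4A$. Apply Hölder's inequality, (4.4) with the choice (3.4), and (4.5). With constants depending on $q$, we obtain
$$A\le c_3(\Delta^{q-2}D)^{1/q}\bigl(\Lambda^S(A+1)\bigr)^{1/p}+c_3\Delta^{q-2}D .$$
If $A>1$, this implies $A\le c_q\Delta^{q-2}\Lambda^{(q-1)S}D$. ∎

**Theorem 4.1:** There are numbers $\varepsilon_S\to0$ with the following property. For every uniformly good rule with $S$ states, every configuration $C$ and every $m$-worst arm $j$,
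$$\limsup_{t\to\infty}e_t(C,j)\le\pi(S,\Delta_j)+\varepsilon_S, \tag{4.6}$$
and, for every $q>2$,
$$\limsup_{t\to\infty}e_t(C,j)\le c_q\,\Delta_j^{q-2}\bigl(q^{q-1}/2\bigr)^S. \tag{4.7}$$
Consequently,
$$\liminf_{t\to\infty}\frac{R_t(C)}{\log t}\ge\sum_{j\ m\text{-worst}}\frac{\mu(\theta_*)-\mu(\theta_j)}{[\pi(S,\Delta_j)+\varepsilon_S]\,I(\theta_j,\theta_*)} .$$
If $S\to\infty$ and $S/\log(1/\Delta_j)\to s\in(0,1/\gamma)$, then $\limsup_te_t(C,j)\le\Delta_j^{\chi(s)+o(1)}$.

**Proof:** We use the change of configuration from [1] and [13]. Choose $\lambda\in\Theta$ with $\lambda>\theta_*$. Arm $j$ belongs to no optimal set under $C$, and to every optimal set under $C^*$. So for $0<a<1$,
$$\mathbf ET_t(j)+\mathbf E^*(t-T_t(j))=o(t^a).$$
For large $t$ there is therefore an $n<t$ such that the event "arm $j$ is not played at stage $n+1$" has probability at least $1-t^{a-1}$ under $P$, and at most $t^{a-1}$ under $P^*$. This event is decided by $Z_n$ and independent randomness. Hence
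$$G\ge(1-t^{a-1})(1-a)\log t-\log2 .$$
Also $D\le I(\theta_j,\lambda)\mathbf ET_t(j)$. Apply Lemma 4.1, and let $t\to\infty$, $a\downarrow0$ and $\lambda\downarrow\theta_*$, in that order.

Part (2) of the lemma gives (4.7). Part (1) gives $\limsup e_t\le\pi(S+1,\Delta_j/r^4)+cr$ when $\Delta_j<\Delta(r)$. By (2.3) this bound is $\pi(S,\Delta_j)+cr+o(1)$, uniformly as $S\to\infty$. When $\Delta_j\ge\Delta(r)$, the inequality $G\le D$ gives $\limsup e_t\le1$, while $\pi(S,\Delta_j)\to1$ uniformly. Since $r$ is arbitrary, (4.6) follows.

Each play of an $m$-worst arm $j$ costs at least $\mu(\theta_*)-\mu(\theta_j)$, which gives the regret bound. The last claim is (4.7) at the maximizing $q$ in (2.4). ∎

## 5. Construction of tests

A *test* works on one arm for a fixed finite number of stages, its *duration*. At each stage it either samples the arm or idles, according to its state and the time. At the end it outputs $+1$ or $-1$, written $+$ and $-$.

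The *width* of a test is the largest number of states it can occupy at one stage. Its *bias* at $\theta$ is the expected output, and its *cost* is the expected number of samples. Both are smooth functions of $\theta$. A test is *monotone* if its bias is nonincreasing in $\theta$.

A *scheme* is like a test, except that it calls another test instead of sampling. We require that at each stage at most one of its states makes a call. The other states idle until the call is over. A scheme of width $a$ calling a test of width $w$ is thus a test of width at most $a+w$. Its cost is the expected number of calls times the cost of one call.

The first two lemmas use runs in the manner of Cover [9], [10].

**Lemma 5.1:** For any $\theta<\lambda$ interior to the natural parameter set, there is a monotone test of width 3 with $P_\theta(-)<1/4$ and $P_\lambda(+)<1/4$.

**Proof:** Choose $x$ such that $u(\theta)=P_\theta\{Y\le x\}$ lies in $(0,1)$. The function $u$ is strictly decreasing. Take $\lceil2/u(\theta)^i\rceil$ blocks of $i$ samples, and output $+$ if all the samples in some block are at most $x$. Then $P_\theta(-)\le e^{-2}$ and $P_\lambda(+)\le3(u(\lambda)/u(\theta))^i$. Take $i$ large. ∎

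**Lemma 5.2:** There is an absolute constant $c_0$, and for each integer $h\ge1$ a scheme of width 4 and duration $O(h^3)$, with the following properties.

(1) If the called test has $P(+)\le\alpha\le1/4$, the scheme outputs $+$ with probability at most $(2\alpha)^h$.

(2) If the called test has $P(-)\le\alpha'\le1/4$, the scheme outputs $-$ with probability at most $2^{-h}$, and makes at most $(1+c_0\alpha')h$ calls in expectation.

We call the resulting test the *$h$-fold amplification*.

**Proof:** An *attempt* at level $i$ makes $i$ calls, and succeeds if all of them return $+$. A *trial* makes $2^{i-1}$ attempts at level $i$, for $i=1,\dots,i_0$ in turn, and stops at its first success. Here $i_0$ is the least integer with $(3/2)^{i_0}\ge4h$. The scheme outputs $+$ if $h$ successive trials all succeed.

Its states are "calling", "this attempt has failed", "this trial has succeeded" and "some trial has failed". Its duration is $O(hi_02^{i_0})=O(h^3)$.

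In case (1), a trial succeeds with probability at most $\sum_i2^{i-1}\alpha^i\le2\alpha$.

In case (2), all the attempts at level $i$ fail with probability at most $\exp\{-\frac12(3/2)^i\}$. So some trial fails with probability at most $he^{-2h}\le2^{-h}$. Level 1 fails with probability at most $\alpha'$. Hence the expected number of calls in a trial is at most
$$1+\alpha'\Bigl[4+\sum_{i\ge3}i\,2^{i-1}\exp\{-\tfrac12(3/2)^{i-1}\}\Bigr].\qquad∎$$

Consider a test and a pair $\theta<\lambda$ in $\bar\Theta$. Let $\alpha$ be the maximum of $P_{\theta'}(+)$ over $\theta'\ge\lambda$ in $\bar\Theta$. Let $\alpha'=P_\theta(-)$, and let $n$ be the cost at $\theta$. The *rate* of the test at $(\theta,\lambda)$ is
$$\frac{\log(1/(2\alpha))}{(1+c_0\alpha')\,n}$$
if $\alpha,\alpha'<1/4$, and zero otherwise. It is lower semicontinuous in $(\theta,\lambda)$.

Let $J_w(\theta,\lambda)$ be the supremum of the rates of all tests of width at most $w$. By Lemma 5.1, $J_w>0$ for $w\ge3$.

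We estimate $J_w$ in three steps. Lemma 5.3 turns the arm into a coin of small bias, Lemma 5.4 enlarges the bias to a constant, and Lemma 5.5 makes the errors small. Only the second step needs a width that grows as $\Delta=\lambda-\theta$ shrinks.

**Lemma 5.3:** For each $\varepsilon>0$ there are $w_0$, $\Delta_0>0$ and $c>0$ as follows. Whenever $\theta<\lambda$ lie in $\bar\Theta$ and $\Delta\le\Delta_0$, some monotone test of width at most $w_0$ has bias $\beta$ at $\theta$, bias $-\beta$ at $\lambda$, and cost $n$ at $\theta$, where
$$2\beta^2/n\ge(1-\varepsilon)I(\theta,\lambda),\qquad c\Delta\le\beta\le\Delta/c,\qquad n\le1/c .$$

**Proof:** Fix $\theta_0\in\bar\Theta$ and a small $\varepsilon'>0$, and take expectations under $\theta_0$. Let $X=Y-\mu(\theta_0)$. Clip $Y$ to a large interval, center it, multiply it by a large constant, add an independent uniform variable on $(0,1)$, and round down. This gives a bounded integer variable $\Xi$ that is nondecreasing in $Y$ and has mean zero. We can arrange that its squared correlation with $X$ exceeds $1-\varepsilon'$.

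Sample until the first time $\tau$ at which the sum of the $\Xi$'s has absolute value at least $H$. Let $\Sigma$ and $\Sigma'$ be the sums of the $\Xi$'s and of the $X$'s at that time. Output $\sigma=-\operatorname{sign}\Sigma=-\Sigma/H+O(1/H)$. Wald's identities give
$$\mathbf E\Sigma=0,\qquad\mathbf E\tau\operatorname{Var}\Xi=H^2+O(H),\qquad\mathbf E\Sigma\Sigma'=\mathbf E\tau\operatorname{Cov}(\Xi,X),\qquad\mathbf E\Sigma'^2=O(H^2).$$
For large $H$ it follows that
$$|\mathbf E\sigma|<\varepsilon',\qquad(\mathbf E\sigma\Sigma')^2>(1-2\varepsilon')\,\Gamma''(\theta_0)\,\mathbf E\tau .$$
These strict inequalities persist if we stop at a sufficiently late fixed stage and output $-$ when the walk is unfinished.

We now have a test of finite width. Its bias $b$ is nonincreasing, because the family is stochastically increasing, and $b'(\theta_0)=\mathbf E\sigma\Sigma'$.

For $\theta<\lambda$ near $\theta_0$, the number $b_0=(b(\theta)+b(\lambda))/2$ satisfies $|b_0|<\varepsilon'$. Replace the output by $-\operatorname{sign}b_0$ with probability $|b_0|/(1+|b_0|)$. The bias becomes $(b-b_0)/(1+|b_0|)$, so
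$$\beta=\frac{b(\theta)-b(\lambda)}{2(1+|b_0|)} .$$
By (2.1), the conclusions hold for pairs in a neighborhood of $\theta_0$ if $\varepsilon'$ is small. Cover $\bar\Theta$ by finitely many such neighborhoods. ∎

The next scheme is the central construction. Its state is an integer *position*. Like the embedding of Chacon and Walsh [8], it proceeds by successive exits from intervals. Its reuse of states recalls Bennett's pebbling argument [2].

For integers $a<x<b$, a *jump* from $x$ goes to $b$ with probability $(x-a)/(b-a)$, and otherwise to $a$. It makes no call. The move $\mathcal M_k(x;a,b)$ takes the position from $x$ to $\{a,b\}$ as follows.

1. If $b-a=2$, make one call. Go to $b$ on $+$ and to $a$ on $-$.
2. If $b-a>2$ and $k=1$, jump.
3. If $b-a>2$ and $k\ge2$, repeat the following until the position is $a$ or $b$. From the current position $y$, perform $\mathcal M_{k-1}(y;a,y+1)$ if $y\le(a+b)/2$, and $\mathcal M_{k-1}(y;y-1,b)$ otherwise. If the move is unfinished after $n_0$ repetitions, jump.

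In case 3, one outcome of each submove finishes the move, and the other leads to a single interior point. The sequence of submoves is therefore deterministic, and each can be given a fixed time slot. By induction on $k$, at any stage the position is $a$, $b$ or one of at most $k$ interior points, and only one position is active.

For $k\ge4$ and $M\ge2$, the *$(k,M)$-cascade* performs $\mathcal M_k(0;-M,M)$ and outputs the sign of the final position. It is a scheme of width at most $k+2$.

**Lemma 5.4:** Suppose the called test has bias $u$. Let $\omega(u)$ be the expected number of calls made by the cascade, and put $\eta=\omega(0)/M^2$.

(1) The bias of the cascade is $u\,\omega(u)/M$, and it is nondecreasing in $u$.

(2) If $n_0$ is large enough, then $\eta\ge(1-1/k)\,\pi(k-3,1/M)$.

(3) If $|u|M\le\varepsilon^2\le1/2$, then $\omega(u)\ge(\eta-2\varepsilon)M^2$.

**Proof:** (1) The position minus $u$ times the number of calls is a martingale, which gives the formula. In every submove, either the lower outcome ends the move at $a$ or the upper outcome ends it at $b$. So the probability of ending at $b$ is nondecreasing in the probabilities of the upper outcomes. Monotonicity in $u$ follows by induction on $k$.

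(2) Let $u=0$. With $n_0=\infty$ the cascade terminates almost surely. By Fatou's lemma it suffices to show that $\eta\ge\pi(k-3,1/M)$ in that case.

Call $(x-a)(b-x)$ the *size* of a move. This is the variance of its displacement. Hence the size of a move is the sum, over its submoves, of their sizes times the probabilities that they are performed. Dividing these products by the size of the move gives weights that sum to 1. The expected number of calls per unit size is the weighted average of the same quantity for the submoves.

Every submove starts next to an endpoint of its own interval. Consider such a move, of size $\ell\ge2$, in case 3. All its submoves have size at most $\lceil\ell/2\rceil$. For $i\le\lfloor\ell/2\rfloor$, the $i$-th submove has size $i$ and is performed with probability $1/i$, so it has weight $1/\ell$. The weighted size of a submove is therefore stochastically at most $\lceil\ell B_1\rceil$.

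Put $\ell_0=\ell$ and $\ell_i=\lceil\ell_{i-1}B_i\rceil$. The probability $P\{\ell_{k-1}=1\}$ is nonincreasing in $\ell$. By induction on $k$, it is a lower bound for the expected calls per unit size of a move $\mathcal M_k$ of size $\ell$ that starts next to an endpoint.

The submoves of the cascade have size at most $M$. So $\eta\ge P\{\ell_{k-2}=1\}$ with $\ell_0=M$. Since $B_i\le1/2$, we have $\ell_i<M\Pi_i+2$. If $\Pi_{k-3}\le1/M$, then $\ell_{k-3}\le2$ and $\ell_{k-2}=1$. This proves (2).

(3) Let $\tau$ be the number of calls. When $u=0$, fill in each jump with the steps of a fair random walk. The whole path becomes a simple random walk stopped at $\pm M$. Hence $\mathbf E_0\tau\le M^2$ and $\mathbf E_0\tau^2\le2M^4$.

The Kullback–Leibler number of the run under bias $0$ relative to the run under bias $u$ is $-\frac12\log(1-u^2)\,\mathbf E_0\tau\le\varepsilon^4$. By Pinsker's inequality, their total variation distance is at most $\varepsilon^2$. Therefore
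$$\omega(u)\ge\mathbf E_0\min(\tau,M^2/\varepsilon)-\varepsilon M^2\ge\omega(0)-\frac{\varepsilon\,\mathbf E_0\tau^2}{4M^2}-\varepsilon M^2\ge(\eta-2\varepsilon)M^2.\qquad∎$$

From now on $n_0$ is chosen as in (2). By (1), a cascade divides the ratio of bias to cost by exactly $M$.

**Lemma 5.5:** Suppose a monotone test has bias $b_1\ge b>0$ and cost $n$ at $\theta$, and bias at most $-b$ at $\lambda$. For each $\varepsilon>0$, adding $O_\varepsilon(1/b)$ to the width gives a test of rate at least $(1-\varepsilon)\,2b\,b_1/n$.

**Proof:** Use the outputs as the steps of a walk started at 0 and stopped at $\pm H$. Let the interior positions take turns to make calls. Output $+$ if the walk has reached $H$ by a late fixed stage. Then $\alpha\le e^{-2bH}$, and $\alpha'\le2e^{-2bH}$ if the stage is late enough. The expected number of calls at $\theta$ is at most $H/b_1$. Choose $bH$ large in terms of $\varepsilon$. ∎

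**Theorem 5.1:** Let $w\to\infty$.

(1) $J_w(\theta,\lambda)/I(\theta,\lambda)\ge\pi(w,\Delta)-o(1)$, uniformly over $\theta<\lambda$ in $\bar\Theta$.

(2) If $w/\log(1/\Delta)\to s\in(0,1/\gamma)$, then $J_w(\theta,\lambda)/I(\theta,\lambda)\ge\Delta^{\chi(s)+o(1)}$.

**Proof:** (1) Fix a small $\varepsilon>0$, and suppose first that $\Delta\le\Delta_0$. Take the test of Lemma 5.3 and put $M=\lfloor\varepsilon^2/\beta\rfloor$. After reducing $\Delta_0$ we have $M\ge2$. Apply the $(k,M)$-cascade.

Suppose $\eta\ge3\varepsilon$. By Lemma 5.4, the hypotheses of Lemma 5.5 hold with
$$b=\beta M(\eta-2\varepsilon)\ge\varepsilon^3/2,$$
and the ratio of bias to cost at $\theta$ is $\beta/(nM)$. We obtain a test of width at most $k+w_1$, where $w_1$ depends only on $\varepsilon$, and of rate at least
$$(1-\varepsilon)(\eta-2\varepsilon)\,2\beta^2/n\ge(\eta-4\varepsilon)\,I(\theta,\lambda).$$
Take $k=w-w_1$. Then $J_w/I\ge\eta-4\varepsilon$, and this holds trivially when $\eta<3\varepsilon$. Since $1/M\ge c\Delta$, Lemma 5.4(2) and (2.3) give $\eta\ge\pi(w,\Delta)-o(1)$ uniformly.

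Now suppose $\Delta\ge\Delta_0$. Take $n$ samples and round each up to a multiple of $\varepsilon'$. Output $+$ if all the samples lie in $[-n,n]$ and the rounded sum is at most $n(\mu(\theta)+2\varepsilon')$. This test has finite width, and $\alpha'\to0$ as $n\to\infty$. An output $+$ implies the same bound on the true sum. So stochastic monotonicity and a change of measure from $\lambda$ to $\theta$ give
$$\alpha\le\exp\{-n(I(\theta,\lambda)-2\varepsilon'\Delta)\}.$$
Hence $\sup_wJ_w\ge I$ at every pair. The sets $\{J_w>(1-\varepsilon)I\}$ are open and increase with $w$. One of them therefore contains the compact set of pairs with $\Delta\ge\Delta_0$. Since $\varepsilon$ is arbitrary, (1) follows.

(2) Fix $s'\in(0,s)$. Choose $q>2$ with $1/s'=\log q+1/p$, and put
$$x=-\frac{d}{dp}\log\Lambda=\log2+\frac1{p(p-1)} .$$
Direct substitution gives
$$(p-1)x+\log\Lambda=1/s',\qquad \chi(s')=s'x-1. \tag{5.1}$$

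Let $M=\lceil e^{kx}\rceil$ and $a=M\pi(k-3,1/M)/2$. The cumulant generating function of $\log(1/B_1)$ has value $\log\Lambda$ and derivative $x>\gamma$ at the point $2-p$. By Cramér's theorem,
$$k^{-1}\log\pi(k-3,1/M)\to\log\Lambda-(2-p)x .$$
With (5.1), this shows that as $k\to\infty$,
$$\frac{k+2}{\log a}\to s',\qquad\frac{\log M}{\log a}\to s'x. \tag{5.2}$$

Fix a large $k$, so that $a>1$. By Lemma 5.4 and the continuity of $\omega$, there is $b>0$ such that the cascade multiplies any bias of absolute value at most $b$ by at least $a$.

We iterate this one amplifier, as in Valiant's construction [17]. Start with the test of Lemma 5.3 for $\varepsilon=1/2$, and apply the cascade $i$ times, where $i$ is least with $a^i\beta\ge b$. Thus $i=\log(1/\Delta)/\log a+O(1)$. By monotonicity, the resulting bias is at least $b$ at $\theta$ and at most $-b$ at $\lambda$. The ratio of bias to cost at $\theta$ is $\beta/(nM^i)$.

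Lemma 5.5 gives a test of width at most $i(k+2)+O(1)$, whose rate is at least a constant times $\Delta^{1+\log M/\log a}$. By (5.2), this width is eventually below $w$ if $k$ was chosen large enough. Divide the rate by $I(\theta,\lambda)$, which has order $\Delta^2$. Letting $k\to\infty$ and then $s'\uparrow s$ proves (2). ∎

## 6. An allocation rule attaining the lower bound

Let $K=\binom Nm$, $S\ge K+9$ and $w=S-K-6$. The rule $\Phi_S$ holds a set of $m$ arms, the *incumbent*, and reviews it from time to time. A review guesses the configuration cheaply and then verifies the guess, as in the two-stage procedures of Kiefer and Sacks [12]. The guess is never stored. Instead, the clock runs through all possible guesses.

A *certificate* consists of rationals $\theta^-<\theta^+<\lambda'$ in $\Theta$ and a rational *value* $\rho>0$. We require that some test of width at most $w$ has rate above $\rho$ at $(\theta,\lambda')$ for all $\theta\in[\theta^-,\theta^+]$. Attach one such test to each certificate, and list the certificates in a sequence. If $0<\rho<J_w(\theta,\lambda)$ is rational and $\theta,\lambda\in\Theta$, lower semicontinuity gives a certificate of value $\rho$ with
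$$\theta^-<\theta<\theta^+<\lambda'<\lambda. \tag{6.1}$$

Epoch $k$ consists of the stages in $(t_k,t_{k+1}]$, where $t_k=\lceil e^{k^2}\rceil$. It uses a mesh $d=d_k$, and the first $\lfloor1/d\rfloor$ certificates are *available* in it. A *guess* is a vector $z\in(d\mathbb Z)^N$ with every coordinate within $d$ of $\Theta$. It *fits* a set $A$ if $z_i\ge z_j$ whenever $i\in A$ and $j\notin A$.

For $a\in\{1,2\}$, an *$(a,h)$-check* of arm $i$ runs the $h$-fold amplifications of two tests from Lemma 5.1. The first test separates $z_i+ad$ from $z_i+(a+1)d$. The second, with its outputs reversed, separates $z_i-ad$ from $z_i-(a+1)d$. The check passes if both amplifications output $+$. It passes with probability at least $1-2^{1-h}$ if $|\theta_i-z_i|\le ad$, and with probability at most $2^{-h}$ if $|\theta_i-z_i|\ge(a+1)d$.

Let $d_k\downarrow0$ so slowly that, from some epoch on, the number of guesses and the durations of all these unamplified tests are at most $\log k$. This includes the tests of the available certificates. Until a sufficiently late epoch, play a fixed incumbent. Each later epoch begins with the following review, after which the incumbent is played until the epoch ends.

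1. *Screening.* Each of the $K$ sets has its own time slot. In the slot of the incumbent $A$, go through the guesses that fit $A$. For each of them, apply a $(1,\lceil\log^2k\rceil)$-check to every arm. The first guess to pass all its checks is verified at once, and no later guess is tried. If no guess passes, enter the *alarm* state.

2. *Verification.* Let $i_*$ minimize $z_i$ over $A$. Treat each arm $j$ in turn.

   (a) Suppose that $j\notin A$, and that some available certificate has $[z_j-2d,z_j+2d]\subset[\theta^-,\theta^+]$ and $\lambda'\le z_{i_*}$. Take one of greatest value, and let $\alpha$ be as in the definition of its rate. Run the $h$-fold amplification of its test, with
   $$h=\Bigl\lceil\frac{2k+2}{\log(1/(2\alpha))}+\log^2k\Bigr\rceil .$$
   The arm passes if the output is $+$.

   (b) Otherwise apply a $(2,k^3)$-check.

   If every arm passes, keep $A$. If not, enter the alarm state.

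3. *Election.* After all $K$ slots, a rule in the alarm state goes through all the guesses and applies a $(1,k^3)$-check to every arm. The new incumbent is a set fitted by the first guess that passes. It is arbitrary if none passes.

Outside the alarm state and the election, the rule plays $A$, except that an arm $j\notin A$ replaces $i_*$ whenever a test samples it. Here $i_*$ is computed from the guess currently scheduled. In the alarm state and the election, the rule plays any set containing the arm, if any, that is being sampled.

Every test has a fixed time slot, whether or not it is run. So the clock identifies the set, the guess, the arm and the test in progress. The rule needs $K$ states for the incumbent, one alarm state, one state for awaiting the next guess, and $w+4$ states for the current amplified test. This makes $S$ states. A review lasts $O(k^{10})$ stages, so it fits inside its epoch.

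**Theorem 6.1:** The rule $\Phi_S$ has regret $O(\log t)$ at every configuration, and
$$R_t(C)=\sum_{j\ m\text{-worst}}[\mu(\theta_*)-\mu(\theta_j)]\,\mathbf E_CT_t(j)+o(\log t). \tag{6.2}$$
There are numbers $\varepsilon_S'\to0$ such that, for every $C$ and every $m$-worst arm $j$,
$$\liminf_{t\to\infty}e_t(C,j)\ge\pi(S,\Delta_j)-\varepsilon_S' .$$
If $S\to\infty$ and $S/\log(1/\Delta_j)\to s\in(0,1/\gamma)$, then $\liminf_te_t(C,j)\ge\Delta_j^{\chi(s)+o(1)}$.

**Proof:** Fix $C$. Let $P_k$ be the probability that the incumbent is not optimal after review $k$. We state three steps, deduce the theorem from them, and then prove them. Steps B and C are conditional on review $k$ starting with an optimal incumbent.

*Step A:* $\sum_kP_kt_{k+1}<\infty$.

*Step B:* The review has a set of exceptional stages, of expected size $o(k)$. At each of its other stages the rule plays an optimal set, or an optimal set in which an arm of parameter $\theta_*$ is replaced by an $m$-worst arm.

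*Step C:* Let $j$ be $m$-worst, and let $0<\rho<J_w(\theta_j,\theta_*)$ be rational. The expected number of plays of $j$ at nonexceptional stages of the review is at most $2k/\rho+o(k)$.

By Step A, the reviews that start with a nonoptimal incumbent have finite expected total length. So do the periods between reviews in which the incumbent is not optimal. If $t$ lies in epoch $k$, then $k^2\le\log t$. Summing Steps B and C over the epochs gives (6.2) and
$$\limsup_{t\to\infty}\frac{\mathbf E_CT_t(j)}{\log t}\le\frac1{J_w(\theta_j,\theta_*)}<\infty .$$
Since $S-w$ is constant, the remaining claims follow from Theorem 5.1 and (2.3).

In proving the steps, we take $k$ so large that distinct parameters in $C$ differ by more than $6d$. Call a guess *accurate* if $|\theta_i-z_i|\le2d$ for all $i$. Any set fitted by an accurate guess is optimal. Let $z^0$ be the guess obtained by rounding each $\theta_i$ down to the grid. It fits every optimal set.

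*Proof of Step A.* In an election, $z^0$ fails with probability at most $2N2^{-k^3}$, and each inaccurate guess passes with probability at most $2^{-k^3}$. So an election errs with probability at most $(2N+\log k)2^{-k^3}$.

Suppose the incumbent $A$ is not optimal. There are $i\in A$ and $j\notin A$ with $\theta_j>\theta_i+6d$. Consider any guess $z$ that is verified. If $|\theta_i-z_i|\ge3d$, arm $i$ passes with probability at most $2^{-k^3}$. Otherwise
$$\theta_j>z_i+3d\ge z_{i_*}+3d\ge z_j+3d .$$
In case 2(b), arm $j$ then passes with probability at most $2^{-k^3}$. In case 2(a) we have $\theta_j\ge\lambda'$, so it passes with probability at most $e^{-2k-2}$. Hence, for large $k$,
$$P_k\le e^{-2k-2}P_{k-1}+(2N+\log k)2^{-k^3}.$$
The numbers $u_k=P_ke^{(k+1)^2}$ therefore satisfy $u_k\le u_{k-1}/e+\delta_k$ with $\sum_k\delta_k<\infty$. So they are summable.

*Proof of Step B.* Call a probability *negligible* if it is $o(k^{-a})$ for every $a$. The guess $z^0$ fails screening with negligible probability. The probability that some inaccurate guess passes screening is also negligible. By Lemma 5.2(2), an accurate guess fails verification with negligible probability, since every amplification has $h\ge\log^2k$.

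Declare the whole review exceptional if an inaccurate guess is verified or an alarm occurs. Declare the stages spent in screening checks exceptional as well. There are $O(\log^8k)$ of these, so the expected number of exceptional stages is $o(k)$.

For an accurate guess, $\theta_{i_*}=\theta_*$. Every remaining stage therefore has the stated form.

*Proof of Step C.* Take a certificate of value $\rho$ satisfying (6.1) for the pair $(\theta_j,\theta_*)$. For large $k$ it is available, and it meets the conditions of 2(a) for every accurate guess. So case 2(a) applies to arm $j$, and the test that is used has rate above $\rho$ at $\theta_j$. Its cost $n$ is at most $\log k$. Given that an accurate guess is verified, Lemma 5.2(2) bounds the expected number of samples from arm $j$ by
$$(1+c_0\alpha')\,nh\le\frac{2k+2}{\rho}+O(\log^3k).\qquad∎$$

**Corollary:** Fix $\eta\in(0,1)$. Consider uniformly good rules for which $\liminf_te_t(C,j)\ge\eta$ at every configuration $C$ and every $m$-worst arm with $\Delta_j\ge\Delta$. As $\Delta\to0$, the least number of states of such a rule is given by (1.1).

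**Proof:** Combine Theorems 4.1 and 6.1 with (2.2). ∎

**Remark:** The lower bound uses only two configurations at a time, so even very precise prior knowledge of the parameters would not reduce the memory required. We have not treated the Markovian rewards of [1, Part II]. There a resting arm retains its own state and may serve as extra memory, and we do not know whether the constant $2\sqrt e$ is unchanged.
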